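# EQUILIBRIA AND ACYCLIC VIABILITY BEYOND THE CLARKE TANGENT CONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** For bounded upper hemicontinuous maps with nonempty closed convex values, we prove the equilibrium theorem on compact $\mathcal L$-retracts of nonzero Euler characteristic with a tangent cone larger than Clarke's. In $\mathbb R^n$ this is Penot's moderate cone, which equals the convex kernel of the contingent cone wherever the contingent and adjacent cones agree. The proof shows that the viable trajectories from each point form an acyclic set. For the same class of maps on an arbitrary closed subset of $\mathbb R^n$, we give a necessary and sufficient condition for this acyclicity. Examples show that in general neither the contingent nor the adjacent convex kernel guarantees an equilibrium.

2020 *Mathematics Subject Classification.* 49J52, 34A60, 47H10, 55M20.

*Key words and phrases.* Convex kernel, moderate tangent cone, equilibrium, viability, acyclic set, microsupport.

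## 1. Introduction

Let $X$ be a real normed space and $S\subset X$. An *equilibrium* of a set-valued map $\Phi:S\rightrightarrows X$ is a point $x\in S$ with $0\in\Phi(x)$. By a theorem of Browder [5], an upper semicontinuous map with compact convex values on a compact convex set has an equilibrium if each $\Phi(x)$ contains a vector tangent to $S$. When $S$ is not convex, one must decide what "tangent" should mean.

**Definition 1.1.** Let $x\in S$, and write $d(\cdot,S)$ for the distance to $S$.

(a) The *contingent*, *adjacent* and *Clarke* tangent cones are
$$T(S,x):=\{v\mid \liminf_{t\to0^+}d(x+tv,S)/t=0\},$$
$$A(S,x):=\{v\mid \lim_{t\to0^+}d(x+tv,S)/t=0\},$$
$$C(S,x):=\{v\mid d(x^j+t_jv,S)/t_j\to0\ \text{ whenever } S\ni x^j\to x,\ t_j\to0^+\}.$$

(b) The *convex kernels* of the first two are
$$T^\infty(S,x):=\{v\mid v+T(S,x)\subset T(S,x)\},\qquad A^\infty(S,x):=\{v\mid v+A(S,x)\subset A(S,x)\}.$$

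A closed set $S$ is an *$\mathcal L$-retract* [3] if there are an open set $O\supset S$, a continuous map $r:O\to S$ and a constant $L$ such that
$$\|r(z)-z\|\le L\,d(z,S)\quad\forall z\in O.\tag{1.1}$$
Closed convex sets, compact epi-Lipschitzian sets and Lipschitz neighborhood retracts are examples. A map $\Phi$ is *upper hemicontinuous* if $x\mapsto\sup_{v\in\Phi(x)}\langle p,v\rangle$ is upper semicontinuous for each $p\in X^*$. Ben-El-Mechaiekh and Kryszewski extended Browder's theorem as follows, where $\chi$ denotes the Euler characteristic.

**Theorem 1.2** ([3]). *Let $S$ be a compact $\mathcal L$-retract with $\chi(S)\ne0$, and let $\Phi:S\rightrightarrows X$ be upper hemicontinuous with closed convex values. If $\Phi(x)\cap C(S,x)\neq\emptyset$ for all $x\in S$, then $\Phi$ has an equilibrium.*

Related theorems appear in [6, 8, 9]. For upper semicontinuous maps, their tangency conditions use Clarke's cone, or Clarke's generalized gradient of a distance function or defining function. Theorem 1.2 is false with $T$ in place of $C$.

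Clarke's cone can be a poor approximation even to a set with differentiable boundary. Penot [14] and Neuhaus and Ward [13] showed that the larger convex kernels can take over much of its role in tangent cone calculus and in optimality conditions. Those results concern one point at a time. We ask whether convex kernels can also replace Clarke's cone in global existence theorems.

The usual method does not apply. A Clarke tangent at $x$ is almost tangent at all nearby points, so Clarke tangents can be glued by a partition of unity. A kernel vector at $x$ may be far from tangent at points arbitrarily close to $x$. Nevertheless, the answer is positive for the following forms of the kernel.

**Definition 1.3.** Let $x\in S$. The *moderate cone* $P(S,x)$ consists of all $v$ such that $d(x^j+t_jv,S)/t_j\to0$ whenever $x^j\in S$, $t_j\to0^+$ and $(x^j-x)/t_j$ converges. The cone $P_b(S,x)$ is defined in the same way, with "is bounded" in place of "converges".

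The first cone is studied in [14, 15], and the bounded variant goes back to Treiman [19]. One has
$$C(S,x)\subset P_b(S,x)\subset P(S,x)\subset T^\infty(S,x)\cap A^\infty(S,x).$$
Passing to subsequences shows that $P_b=P$ in finite dimensions. Moreover (see [15, p. 395] and [13]),
$$A(S,x)=T(S,x)\quad\Longrightarrow\quad P(S,x)=T^\infty(S,x).\tag{1.2}$$
Tangency to $P$ is strictly weaker than tangency to $C$, even for constant maps on semialgebraic epi-Lipschitzian sets.

**Example 1.4.** Let $S\subset\mathbb R^3$ be the epigraph of $f(u):=\min\{|u_1|,|u_2|,\|u\|^2\}$. Let $\Phi$ be constantly equal to the segment joining $v^1=(1,0,\frac14)$ and $v^2=(0,1,\frac14)$.

Suppose $0<\|u\|<\frac18$ and $|u_1|\ge|u_2|$. The term $|u_1|$ is inactive near $u$, so $v^1$ is a Clarke tangent at the points of $S$ over $u$. If $|u_2|\ge|u_1|$, the same holds for $v^2$. Since $\nabla f(0)=0$, we have $P(S,0)=\{v\mid v_3\ge0\}$. Thus $\Phi$ meets $P(S,x)$ for all $x\in S$ near $0$.

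On the other hand, $f$ has the gradients $(1,0)$ and $(0,1)$ arbitrarily near $0$. Hence $C(S,0)\subset\{v\mid v_3\ge v_1,\ v_3\ge v_2\}$, and this set misses $\Phi$.

Our approach is through the solutions of $\dot q\in\Phi(\tau,q)$ that remain in $S$. We consider bounded upper hemicontinuous maps with nonempty closed convex values. In §2 we prove that on a boundedly compact $\mathcal L$-retract, tangency to $P_b$ makes the set of solutions from each point acyclic. In §3 we characterize this acyclicity for every closed $S\subset\mathbb R^n$, and so determine exactly which fields of closed convex cones guarantee it. In §4 we obtain periodic trajectories and prove Theorem 1.2, for bounded $\Phi$, with $P_b$ in place of $C$. We also show that neither $T^\infty$ nor $A^\infty$ can be used in general.

The study of acyclic solution sets began with Aronszajn [1]. For results under state constraints, with Clarke-type tangency on several classes of sets, see [2] and its references.

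We end the introduction with notation and some facts from topology. The closed unit ball is $\mathbb B$, the open ball of radius $\rho$ about $x$ is $B_\rho(x)$, and $R^\circ$ is the polar of a cone $R$. A set is *boundedly compact* if it meets each closed ball in a compact set. This covers compact subsets of $X$ and closed subsets of $\mathbb R^n$.

We write $H^k$ for Čech cohomology with rational coefficients. The reduced groups are $\tilde H^0:=H^0/\{\text{constants}\}$ and $\tilde H^k:=H^k$ for $k\ge1$. A space is *acyclic* if it is nonempty and all its reduced groups vanish. The following facts can be found in [18, Chapter 6].

- **(H1)** The cohomology of the intersection of a downward directed family of compact sets is the direct limit of their cohomologies.
- **(H2)** A class on a metric space that vanishes on a closed subset vanishes on a neighborhood of that subset.
- **(H3)** (Vietoris–Begle) A closed continuous surjection of metric spaces with acyclic fibers induces an isomorphism in cohomology.

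## 2. Convex kernels and acyclic viability

In this section $S\subset X$ is nonempty and boundedly compact.

**Definition 2.1.** A map $\Phi:[0,1]\times S\rightrightarrows X$ is *admissible* if its values are nonempty closed convex subsets of a fixed ball $M\mathbb B$, and
$$h(\tau,x,p):=\sup\{\langle p,v\rangle\mid v\in\Phi(\tau,x)\}$$
is upper semicontinuous in $(\tau,x)$ for each $p\in X^*$. A *trajectory* on $[a,b]\subset[0,1]$ is a continuous map $q:[a,b]\to S$ such that
$$\langle p,q(\tau_2)-q(\tau_1)\rangle\le\int_{\tau_1}^{\tau_2}h(\tau,q(\tau),p)\,d\tau\qquad(a\le\tau_1\le\tau_2\le b)\tag{2.1}$$
for all $p\in X^*$. For $V\subset S$, let $\Sigma_{a,b}(V)$ be the set of trajectories with $q(a)\in V$, with the uniform metric. We write $\Sigma_{a,b}(x)$ when $V=\{x\}$, and we set $e_\tau(q):=q(\tau)$.

Every trajectory is $M$-Lipschitz. In $\mathbb R^n$, differentiating (2.1) for a countable dense set of $p$ shows that the trajectories are the usual viable solutions of $\dot q\in\Phi(\tau,q)$. By Fatou's lemma, a uniform limit of trajectories is a trajectory. The Arzelà–Ascoli theorem then shows that $\Sigma_{a,b}(V)$ is compact when $V$ is.

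Our first main result is the following.

**Theorem 2.2.** *Let $S$ be a boundedly compact $\mathcal L$-retract, and let $\Phi$ be admissible. If*
$$\Phi(\tau,x)\cap P_b(S,x)\ne\emptyset\quad\forall(\tau,x)\in[0,1]\times S,\tag{2.2}$$
*then $\Sigma_{a,b}(x)$ is acyclic for all $x\in S$ and $0\le a\le b\le1$.*

We will derive it from a criterion that is checked at one point at a time, with no uniformity from point to point. We need a standard complement to (H3).

**Lemma 2.3.** *Let $\pi:G\to E$ be a continuous surjection of compact metric spaces, and let $k\ge0$. Suppose that $\tilde H^i(\pi^{-1}(y))=0$ for all $y\in E$ and $0\le i<k$. Then every class in $\tilde H^k(G)$ that vanishes on each fiber belongs to $\pi^*\tilde H^k(E)$.*

*Proof.* The map $\pi$ is a quotient map, so a locally constant function that is constant on fibers descends to a locally constant function on $E$. This settles $k=0$.

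For $k\ge1$, use the Leray spectral sequence [4, Chapter IV]. The stalk of $R^i\pi_*\mathbb Q$ at $y$ is $H^i(\pi^{-1}(y))$. Thus $R^0\pi_*\mathbb Q=\mathbb Q$ and $R^i\pi_*\mathbb Q=0$ for $0<i<k$. It follows that
$$H^k(E)\to H^k(G)\to H^0(E;R^k\pi_*\mathbb Q)$$
is exact. A class vanishing on all fibers has zero image on the right. ☐

By a *tolerance* we mean a pair $\kappa=(\Pi,\varepsilon)$, where $\Pi\subset X^*$ is finite and $\varepsilon>0$. For $(s,x)\in[0,1)\times S$ and $t>0$, define
$$E_\kappa(s,x,t):=\{y\in S\mid \|y-x\|\le(M+1)t,\ \ \langle p,y-x\rangle\le t(h(s,x,p)+\varepsilon)\ \ \forall p\in\Pi\}.$$
This compact set consists of the possible results of one approximate Euler step. By (2.1) and the upper semicontinuity of $h$,
$$e_{s+t}(\Sigma_{s,s+t}(x))\subset E_\kappa(s,x,t)\quad\text{for all sufficiently small }t>0.\tag{2.3}$$

**Proposition 2.4.** *Let $\Phi$ be admissible. Suppose that for each $(s,x)\in[0,1)\times S$ and each tolerance $\kappa$, there are arbitrarily small $t>0$ such that $E_\kappa(s,x,t)\neq\emptyset$ and*
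$$e_{s+t}:\Sigma_{s,s+t}(x)\to E_\kappa(s,x,t)$$
*induces the zero map in reduced cohomology. Then every $\Sigma_{a,b}(x)$ is acyclic.*

As in the classical proof of the viability theorem, we prolong an approximate solution as far as possible. The difference is that we require a given cohomology class to stay nonzero on its set of exact continuations.

*Proof.* Fix $a\le b$ and $x_0\in S$.

*Step 1: approximate trajectories.* Let $Y$ be the union of all segments with both ends in $S\cap(x_0+(M+1)\mathbb B)$. This set is compact. For $z\in Y$ with $d(z,S)\le\varepsilon$, put
$$h_\varepsilon(\tau,z,p):=\varepsilon+\max\{h(\tau',z',p)\mid(\tau',z')\in[0,1]\times S,\ |\tau'-\tau|\le\varepsilon,\ \|z'-z\|\le\varepsilon\}.$$
This function is bounded and upper semicontinuous in $(\tau,z)$. For $z\in S$ it decreases to $h(\tau,z,p)$ as $\varepsilon\downarrow0$.

Let $\kappa=(\Pi,\varepsilon)$ and $s\in[a,b]$. A *$\kappa$-arc on $[a,s]$* is an $(M+1)$-Lipschitz map $\gamma:[a,s]\to Y$ such that

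- $\gamma(a)=x_0$, $\gamma(s)\in S$, and $d(\gamma(\tau),S)\le\varepsilon$ for all $\tau$;
- (2.1) holds on $[a,s]$ for all $p\in\Pi$, with $\gamma$ and $h_\varepsilon$ in place of $q$ and $h$.

Write $*$ for concatenation. We use three properties of these arcs.

(i) Every sequence of $\kappa$-arcs on intervals $[a,s_j]$, extended to $[a,b]$ as constants, has a subsequence along which $s_j\to s$ and the arcs converge uniformly to a $\kappa$-arc on $[a,s]$. This follows from the Arzelà–Ascoli theorem and Fatou's lemma.

(ii) If $\gamma$ is a $\kappa$-arc on $[a,s]$ and $q\in\Sigma_{s,b}(\gamma(s))$, then $\gamma*q$ is a $\kappa$-arc on $[a,b]$. This holds because $h\le h_\varepsilon$.

(iii) Let $\gamma$ be a $\kappa$-arc on $[a,s]$ with $\gamma(s)=x$. Let $0<t\le\min\{b-s,\varepsilon/(M+1)\}$ and $y\in E_\kappa(s,x,t)$. Denote by $[x,y]$ the affine path from $x$ to $y$ on $[s,s+t]$. Then $\gamma*[x,y]$ is a $\kappa$-arc. Indeed, the new piece stays within $\varepsilon$ of $x$, and $h_\varepsilon(\cdot,\cdot,p)\ge h(s,x,p)+\varepsilon$ along it.

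Let $\Gamma_\kappa$ be the compact set of $\kappa$-arcs on $[a,b]$. These sets shrink as $\Pi$ grows and $\varepsilon$ decreases. By monotone convergence,
$$\bigcap_\kappa\Gamma_\kappa=\Sigma_{a,b}(x_0).\tag{2.4}$$

*Step 2: existence.* By (i), there is a largest $s\in[a,b]$ for which a $\kappa$-arc on $[a,s]$ exists. By (iii) and the hypothesis, $s=b$. So each $\Gamma_\kappa$ is nonempty, and (2.4) gives $\Sigma_{a,b}(x_0)\ne\emptyset$. This holds for every choice of $a$, $b$ and $x_0$.

*Step 3: a longest essential arc.* We proceed by induction on $k\ge0$. Assume that all the sets $\Sigma_{a',b'}(x')$ have zero reduced cohomology in degrees below $k$. Suppose, for a contradiction, that $\tilde H^k(\Sigma_{a,b}(x_0))\ne0$. By (2.4) and (H1), there are a tolerance $\kappa$ and a class $\alpha\in\tilde H^k(\Gamma_\kappa)$ whose restriction to $\Sigma_{a,b}(x_0)$ is nonzero.

For a $\kappa$-arc $\gamma$ on $[a,s]$, consider the compact set
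$$F(\gamma):=\{\gamma*q\mid q\in\Sigma_{s,b}(\gamma(s))\}\subset\Gamma_\kappa.$$
Call $\gamma$ *essential* if $\alpha$ is nonzero on $F(\gamma)$. The arc on $[a,a]$ is essential. Let $s$ be the supremum of the final times of essential arcs. By (i), there are essential arcs $\gamma_j$ on $[a,s_j]$, with $s_j\le s$ and $s_j\to s$, that converge to a $\kappa$-arc $\gamma$ on $[a,s]$.

Every cluster point of a sequence $\zeta_j\in F(\gamma_j)$ equals $\gamma$ on $[a,s]$ and is a trajectory on $[s,b]$. It therefore lies in $F(\gamma)$. Since $\Gamma_\kappa$ is compact, each neighborhood of $F(\gamma)$ contains $F(\gamma_j)$ for large $j$. By (H2), $\gamma$ is essential. In particular $F(\gamma)$ is not a single point, so $s<b$.

*Step 4: the contradiction.* Put $x:=\gamma(s)$. Choose $t$ as in the hypothesis, so small that (iii) applies and (2.3) holds for all times in $(0,t]$. Set
$$E:=E_\kappa(s,x,t),\qquad G:=\Sigma_{s+t,b}(E),\qquad\pi:=e_{s+t}:G\to E.$$
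By (ii) and (iii), the formula
$$J(q):=\gamma*[x,\pi(q)]*q$$
defines a continuous map $J:G\to\Gamma_\kappa$. It sends $\pi^{-1}(y)$ onto $F(\gamma*[x,y])$, and $\alpha$ vanishes on that set by the choice of $s$. Thus $J^*\alpha$ vanishes on every fiber of $\pi$. By Step 2 and the induction hypothesis, Lemma 2.3 applies. Hence
$$J^*\alpha=\pi^*\beta\quad\text{for some }\beta\in\tilde H^k(E).$$

Let $\varrho:\Sigma_{s,b}(x)\to G$ be restriction to $[s+t,b]$. For $q\in\Sigma_{s,b}(x)$ and $0\le\theta\le t$, let $J_\theta(q)$ be the curve obtained from $\gamma*q$ by replacing its piece over $[s,s+\theta]$ with the affine path from $x$ to $q(s+\theta)$. By (2.3), (ii) and (iii), $J_\theta(q)\in\Gamma_\kappa$. So $(J_\theta)$ is a homotopy from $J_0$ to $J\circ\varrho$, and
$$J_0^*\alpha=(\pi\circ\varrho)^*\beta.$$
The map $\pi\circ\varrho$ factors through $e_{s+t}:\Sigma_{s,s+t}(x)\to E$, so the right-hand side is zero. But $J_0$ is a homeomorphism onto $F(\gamma)$, and $\gamma$ is essential. This contradiction completes the induction. ☐

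The kernel property supplies the contraction needed in Proposition 2.4. We first put it in a uniform form.

**Lemma 2.5.** *Let $v\in P_b(S,x)$ and $M>0$. Then*
$$\omega(t):=\sup\{d(z+\lambda v,S)\mid z\in S,\ \|z-x\|\le Mt,\ 0\le\lambda\le t\}$$
*satisfies $\omega(t)/t\to0$ as $t\to0^+$.*

*Proof.* Otherwise there are $\delta>0$, $t_j\to0^+$, and corresponding $z^j$ and $\lambda_j$, with $d(z^j+\lambda_jv,S)\ge\delta t_j$. Since $z^j\in S$, this gives $\lambda_j\|v\|\ge\delta t_j$. Hence $\lambda_j>0$ and $(z^j-x)/\lambda_j$ is bounded. Yet $d(z^j+\lambda_jv,S)/\lambda_j\ge\delta$, contrary to the definition of $P_b$. ☐

*Proof of Theorem 2.2.* Fix $(s,x)\in[0,1)\times S$, a tolerance $\kappa=(\Pi,\varepsilon)$, and $v\in\Phi(s,x)\cap P_b(S,x)$. Let $r$ satisfy (1.1). Consider the points
$$w=x+tv\qquad\text{and}\qquad w=q(s+\theta)+(t-\theta)v,$$
where $q\in\Sigma_{s,s+t}(x)$ and $0\le\theta\le t$. For all small $t$, every such $w$ lies in $O$ and satisfies
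$$\|w-x\|\le Mt,\qquad\langle p,w-x\rangle\le t\big(h(s,x,p)+\varepsilon/2\big)\quad\forall p\in\Pi.$$
Also $\|r(w)-w\|\le L\omega(t)$. By Lemma 2.5, all the points $r(w)$ belong to $E_\kappa(s,x,t)$ once $t$ is small enough.

In particular this set contains $r(x+tv)$ and is nonempty. The map
$$(q,\theta)\mapsto r\big(q(s+\theta)+(t-\theta)v\big)$$
is a homotopy within $E_\kappa(s,x,t)$ from the constant $r(x+tv)$ to $e_{s+t}$. Proposition 2.4 now applies. ☐

Following a solution up to a variable time and then switching to a prescribed motion is a familiar device in theorems of Aronszajn type [11]. Here the prescribed motion is available only near one point, at scales that depend on that point. Proposition 2.4 shows that this is enough.

## 3. Characterizing acyclic viability

Now let $S$ be any nonempty closed subset of Euclidean space $\mathbb R^n$. In this setting admissible maps are upper semicontinuous in the usual sense, since $h$ is $M$-Lipschitz in $p$ and the unit sphere is compact.

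**Definition 3.1.** (a) A relatively open set $U\subset S$ is *locally acyclic at* $x\in S$ if $x\in\operatorname{cl}U$ and
$$\varinjlim_{\rho\downarrow0}\tilde H^k(U\cap B_\rho(x))=0\quad\forall k\ge0.$$

(b) A vector $p$ is a *critical normal* to $S$ at $x$ if there is a $C^1$ function $\varphi$ near $x$, with $\varphi(x)=0$ and $\nabla\varphi(x)=p$, such that $S\cap\{\varphi>0\}$ is not locally acyclic at $x$. The cone of critical normals is denoted by $N^{\rm cr}(S,x)$.

Requiring $S\cap\{\varphi>0\}$ to be empty near $x$ gives the Fréchet normals [17, Theorem 6.11]. So critical normals record saddle points of $\varphi$ on $S$ as well as maxima.

The notion comes from Kashiwara and Schapira. The closure of $\{(x,-p)\mid x\in S,\ p\in N^{\rm cr}(S,x)\}$ is the *microsupport* of the constant sheaf on $S$ [12, §5.1]. Vichery [20] has used the microsupport to define a subdifferential.

For autonomous $\Phi$, the viability theorem says that trajectories exist from every point exactly when $\min_{v\in\Phi(x)}\langle p,v\rangle\le0$ for all proximal, or equivalently all Fréchet, normals [7, Chapter 4]. Our second main result is the counterpart for acyclicity.

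**Theorem 3.2.** *Let $S\subset\mathbb R^n$ be closed and let $\Phi$ be admissible. The sets $\Sigma_{a,b}(x)$, for $x\in S$ and $0\le a\le b\le1$, are all acyclic if and only if*
$$\min_{v\in\Phi(\tau,x)}\langle p,v\rangle\le0\qquad\forall(\tau,x)\in[0,1]\times S,\ \ \forall p\in N^{\rm cr}(S,x).\tag{3.1}$$

The proof uses the noncharacteristic deformation lemma, which we state for the constant sheaf on $S$.

**Lemma 3.3** ([12, Proposition 2.7.2]; see also [16]). *Let $(U_\lambda)_{\lambda\in\mathbb R}$ be bounded, relatively open subsets of $S$ with $U_\lambda=\bigcup_{\mu<\lambda}U_\mu$ for all $\lambda$. Put*
$$Z_\mu:=\bigcap_{\lambda>\mu}\operatorname{cl}(U_\lambda\setminus U_\mu).$$
*Suppose that $U_\lambda$ is locally acyclic at $y$ whenever $\mu\le\lambda$ and $y\in Z_\mu\setminus U_\lambda$. Then the restriction $H^*(\bigcup_\mu U_\mu)\to H^*(U_\lambda)$ is an isomorphism for every $\lambda$.*

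*Proof of Theorem 3.2.* Assume (3.1). We verify the hypothesis of Proposition 2.4 for given $(s,x)$ and $\kappa=(\Pi,\varepsilon)$. Choose $\delta>0$ with $3\delta\le1$ and $3\delta\|p\|\le\varepsilon$ for all $p\in\Pi$. Let $t\in(0,1-s]$ be so small that
$$\Phi(\tau,y)\subset\Phi(s,x)+\delta\mathbb B\quad\text{for }\tau\in[s,s+t],\ y\in S,\ \|y-x\|\le(M+1)t.\tag{3.2}$$
Put $K:=\Phi(s,x)+2\delta\mathbb B$ and
$$K_\lambda:=\{cu\mid u\in K,\ 1-\lambda\le c\le1\}\qquad(0\le\lambda\le1).$$
Set $K_\lambda:=K$ for $\lambda<0$ and $K_\lambda:=K_1$ for $\lambda>1$. These compact convex sets increase continuously with $\lambda$. Define
$$U_\lambda:=S\cap\{x+tw\mid d(w,K_\lambda)<\delta\}.$$
Then $U_\lambda=\bigcup_{\mu<\lambda}U_\mu$, all the $U_\lambda$ lie in $x+(M+1)t\mathbb B$, and $U_0\subset E_\kappa(s,x,t)$.

To apply Lemma 3.3, let $\mu\le\lambda$ and $y=x+tw\in Z_\mu\setminus U_\lambda$. There are $\mu_j\downarrow\mu$ and $w^j\to w$ with
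$$d(w^j,K_{\mu_j})<\delta\le d(w^j,K_\mu).\tag{3.3}$$
It follows that $d(w,K_\mu)=d(w,K_\lambda)=\delta$. So $w$ has the same nearest point $z$ in $K_\mu$ as in $K_\lambda$. Let $z^j$ be the point of $K_{\mu_j}$ nearest to $w^j$. Then $z^j\to z$, and
$$\langle z^j-w^j,u-z^j\rangle\ge0\quad\forall u\in K_{\mu_j}.\tag{3.4}$$

By (3.3), $z^j\notin K$. Hence $z^j=c_ju^j$ with $u^j\in K$ and $0\le c_j<1$. Taking $u=u^j$ in (3.4) gives $\langle z^j-w^j,u^j\rangle\ge0$, and therefore $\langle z^j-w^j,z^j\rangle\ge0$. A second use of (3.4) gives $\langle z^j-w^j,u\rangle\ge0$ for every $u\in K$. In the limit, $\nu:=z-w$ satisfies
$$\|\nu\|=\delta,\qquad\langle\nu,u\rangle\ge0\quad\forall u\in K.$$

If $v\in\Phi(s,y)$, then $v-\nu\in K$ by (3.2), so $\langle\nu,v\rangle\ge\delta^2$. By (3.1), $\nu\notin N^{\rm cr}(S,y)$. Now $U_\lambda=S\cap\{\varphi>0\}$ for the $C^1$ function
$$\varphi(y'):=\tfrac t2\Big(\delta^2-d\big((y'-x)/t,K_\lambda\big)^2\Big),$$
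and we have $\varphi(y)=0$ and $\nabla\varphi(y)=\nu$. Thus $U_\lambda$ is locally acyclic at $y$.

Lemma 3.3 shows that $H^*(U_1)\to H^*(U_0)$ is an isomorphism. Since $x\in U_1$, the set $U_0$ is nonempty. For $q\in\Sigma_{s,s+t}(x)$ and $0\le\theta\le t$, (3.2) gives $q(s+\theta)\in x+\theta K$. So $e_{s+t}$ takes its values in $U_0$, and the maps $e_{s+\theta}$ deform it within $U_1$ to a constant. Every class on $U_0$ extends to $U_1$, so $e_{s+t}^*$ vanishes on $\tilde H^*(U_0)$. Since $U_0\subset E_\kappa(s,x,t)$, Proposition 2.4 gives acyclicity.

For the converse, assume that all the sets $\Sigma_{a,b}(x)$ are acyclic. For any $V\subset S$, the map $e_a:\Sigma_{a,b}(V)\to V$ is proper and hence closed. By (H3) it induces an isomorphism in cohomology.

Let $(s,x)\in[0,1]\times S$, and let $\varphi$ be $C^1$ near $x$ with
$$\varphi(x)=0,\qquad\min_{v\in\Phi(s,x)}\langle\nabla\varphi(x),v\rangle>0.$$
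We must show that $S\cap\{\varphi>0\}$ is locally acyclic at $x$. Write $V_\rho:=S\cap B_\rho(x)$ and $V_\rho^+:=V_\rho\cap\{\varphi>0\}$. There are $c,\rho_0>0$ and a nondegenerate interval $I\subset[0,1]$ such that
$$\langle\nabla\varphi(y),v\rangle\ge c\quad\text{for }\tau\in I,\ y\in V_{\rho_0},\ v\in\Phi(\tau,y).$$

Fix $\rho\in(0,\rho_0]$. Choose $a<b$ in $I$ with $M(b-a)\le\rho/2$. Then choose $\rho'\in(0,\rho/2]$ with $\varphi>-c(b-a)$ on $V_{\rho'}$. The trajectories in $\Sigma_{a,b}(V_{\rho'})$ stay in $V_\rho$, and $\varphi$ increases along them at rate at least $c$. Hence $e_b$ maps $\Sigma_{a,b}(V_{\rho'})$ into $V_\rho^+$. In particular $V_\rho^+\ne\emptyset$.

Let $\alpha\in\tilde H^k(V_\rho^+)$. There is $\beta\in\tilde H^k(V_{\rho'})$ with $e_a^*\beta=e_b^*\alpha$ on $\Sigma_{a,b}(V_{\rho'})$. On the subset $\Sigma_{a,b}(V_{\rho'}^+)$, the maps $e_\tau$ form a homotopy from $e_a$ to $e_b$ within $V_\rho^+$. Thus $e_a^*\beta=e_a^*\alpha$ there, and so $\alpha$ and $\beta$ agree on $V_{\rho'}^+$. By (H2), applied to $\{x\}$, the class $\beta$ vanishes on $V_{\rho''}$ for some $\rho''\in(0,\rho']$. Therefore $\alpha$ vanishes on $V_{\rho''}^+$, as required. ☐

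We can now say exactly which convex tangent cones may be used in a statement like Theorem 2.2.

**Corollary 3.4.** *Let $S\subset\mathbb R^n$ be closed, and let $R(x)$ be a nonempty closed convex cone for each $x\in S$. The following are equivalent.*

(a) *For every admissible $\Phi$ such that each $\Phi(\tau,x)$ meets $R(x)$, all the sets $\Sigma_{a,b}(x)$ are acyclic.*

(b) *Whenever $x\in S$ and $p\in N^{\rm cr}(S,x)$, there are $x^j\to x$ in $S$ and $p^j\to p$ with $p^j\in R(x^j)^\circ$.*

*If $S$ is an $\mathcal L$-retract, both statements hold for $R(x)=P(S,x)$.*

*Proof.* Assume (b), and let $\Phi$ be as in (a). Given $\tau$, $x$ and $p\in N^{\rm cr}(S,x)$, choose $v^j\in\Phi(\tau,x^j)\cap R(x^j)$. Then $\langle p^j,v^j\rangle\le0$. A cluster point $v$ of $(v^j)$ lies in $\Phi(\tau,x)$ and satisfies $\langle p,v\rangle\le0$. So (3.1) holds, and (a) follows.

Now assume (a), and suppose that a pair $(x,p)$ admits no sequences as in (b). Then for some $\delta>0$ we have $d(p,R(y)^\circ)\ge\delta$ for all $y\in S\cap B_\delta(x)$. For such $y$, the normalized projection of $p$ onto $R(y)$ belongs to
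$$D:=\{v\in\mathbb B\mid\langle p,v\rangle\ge\delta\}.$$
Let $\Phi(\tau,y):=D$ for $y\in S\cap B_\delta(x)$, and $\Phi(\tau,y):=\mathbb B$ otherwise. This map is admissible and meets $R$ everywhere. By (a) and Theorem 3.2, $p\notin N^{\rm cr}(S,x)$.

The last assertion follows from Theorem 2.2. ☐

## 4. Equilibria and periodic trajectories

We pass from acyclicity to existence by the standard method of the translation operator [11]. It rests on the coincidence theorem of Eilenberg and Montgomery [10], which reads as follows.

*Let $S$ be a compact absolute neighborhood retract and $G$ a compact metric space. Let $f,g:G\to S$ be continuous, and suppose that every fiber of $f$ is acyclic. If the Lefschetz number of $g_*f_*^{-1}$ in rational Čech homology is nonzero, then $f$ and $g$ agree at some point.*

For compact spaces and rational coefficients, acyclicity in Čech homology and in Čech cohomology are equivalent. A compact neighborhood retract in a normed space is an absolute neighborhood retract.

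**Theorem 4.1.** *Let $S\subset X$ be a compact neighborhood retract with $\chi(S)\ne0$, and let $\Phi$ be admissible. Assume one of the following.*

(a) *$S$ is an $\mathcal L$-retract, and $\Phi(\tau,x)\cap P_b(S,x)\ne\emptyset$ for all $(\tau,x)$.*

(b) *$X=\mathbb R^n$, and (3.1) holds.*

*Then for each $b\in(0,1]$ there is a trajectory $q$ on $[0,b]$ with $q(0)=q(b)$. If $\Phi$ does not depend on $\tau$, then $\Phi$ has an equilibrium.*

*Proof.* The space $G:=\Sigma_{0,b}(S)$ is compact. By Theorem 2.2 or Theorem 3.2, the map $e_0:G\to S$ has acyclic fibers. The maps $e_\tau$ form a homotopy from $e_0$ to $e_b$. Hence $(e_b)_*(e_0)_*^{-1}$ is the identity, and its Lefschetz number is $\chi(S)$. The coincidence theorem provides $q$.

Suppose that $\Phi$ does not depend on $\tau$. Take trajectories $q_j$ on $[0,1/j]$ with $q_j(0)=q_j(1/j)$. Along a subsequence, $q_j(0)\to\bar x\in S$. For each $p\in X^*$, (2.1) gives
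$$0\le\sup\{h(q_j(\tau),p)\mid0\le\tau\le1/j\}.$$
Since $\|q_j(\tau)-q_j(0)\|\le M/j$, upper semicontinuity yields $h(\bar x,p)\ge0$. This holds for every $p$, so $0\in\Phi(\bar x)$ by the separation theorem. ☐

For subanalytic $S$, the equilibrium assertion under (b) is closely related to Kashiwara's index theorem [12, Chapter IX]. No such structure is needed here.

Case (a) takes a simple form when the contingent and adjacent cones agree. This happens for all semialgebraic sets, and for sets that are locally graphs or epigraphs of differentiable functions.

**Corollary 4.2.** *Let $S\subset\mathbb R^n$ be a compact $\mathcal L$-retract with $\chi(S)\ne0$, and suppose that $A(S,x)=T(S,x)$ for all $x\in S$. Let $\Phi:S\rightrightarrows\mathbb R^n$ be upper semicontinuous with nonempty compact convex values.*

(a) *If $\Phi(x)\cap T^\infty(S,x)\ne\emptyset$ for all $x\in S$, then $\Phi$ has an equilibrium.*

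(b) *If $\Phi(x)\cap(x+T^\infty(S,x))\ne\emptyset$ for all $x\in S$, then $\Phi$ has a fixed point.*

*Proof.* By (1.2), $P_b(S,x)=T^\infty(S,x)$. Since $S$ is compact, $\Phi$ is bounded. Apply Theorem 4.1(a) to $\Phi$ for the first assertion, and to $x\mapsto\Phi(x)-x$ for the second. ☐

Our last example shows that in Theorem 4.1(a) the cone $P_b$ cannot be enlarged to either convex kernel. It also shows that (1.1) cannot be omitted.

**Example 4.3.** Use polar coordinates $(\theta,\rho)$ on the annulus $\Omega:=\{1\le\rho\le3\}\subset\mathbb R^2$. Let $\Phi(x)$ be the segment of velocities at $x$ with $\dot\theta=1$ and $|\dot\rho|\le5$. This map is continuous and has no equilibrium.

For $0<\theta<1$, put $m(\theta):=\theta(1-\theta)$ and $\sigma(\theta):=\sin\log m(\theta)$. Note that $m\le\frac14$, $|m'|\le1$ and $m|\sigma'|\le1$. We call the points with $\rho=2$ and $\theta\in\{0,1\}$ the *tips*. Each of the three sets below is a compact neighborhood retract with $\chi(S)=-1$. Away from the tips, its boundary consists of smooth curves with $|d\rho/d\theta|\le5$. So $\Phi(x)$ meets $C(S,x)$ except possibly at the tips.

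(a) Let
$$S:=\Omega\setminus\{0<\theta<1,\ |\rho-2-2m\sigma|<m\}.$$
Replacing $\sigma$ by $0$ gives an epi-Lipschitzian set. A bi-Lipschitz homeomorphism of the plane, piecewise affine on each ray, carries that set onto $S$. Hence $S$ is an $\mathcal L$-retract.

Since $\sigma$ takes both values $\pm1$ arbitrarily near each tip, every direction at a tip is contingent to $S$. Thus $T^\infty(S,x)=T(S,x)=\mathbb R^2$ at the tips, and $\Phi(x)$ meets $T^\infty(S,x)$ for every $x\in S$.

(b) Let $S$ be the union of the circle $\rho=2$ and the arc $\rho=2+m(2+\sigma)$, $0<\theta<1$. A homeomorphism of the same kind carries the union of the circle and the transversal arc $\rho=2+m$ onto $S$. So $S$ is again an $\mathcal L$-retract.

The oscillation of $\sigma$ prevents the arc from contributing any adjacent direction at a tip. There $A(S,x)=A^\infty(S,x)$ is the tangent line to the circle. Hence $\Phi(x)$ meets $A^\infty(S,x)$ for every $x\in S$.

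(c) Let
$$S:=\Omega\setminus\{0<\theta<1,\ |\rho-2|<m^2\},$$
and extend $m$ by zero outside $(0,1)$. From any point of $S$ near a tip, one can move within $S$ along a curve on which $\rho-m^2$ or $\rho+m^2$ is constant. The slopes of these curves tend to $0$ at the tips. So the velocity $(\dot\theta,\dot\rho)=(1,0)$ is a Clarke tangent there, and $\Phi(x)$ meets $C(S,x)$ for every $x\in S$.

Three limits of these results should be noted. We assume that $\Phi$ is bounded, which Theorem 1.2 does not. We prove that the solution sets are acyclic, and do not address the stronger $R_\delta$ property obtained in [1, 2]. Finally, (3.1) is necessary for acyclicity, but of course not for the existence of a single equilibrium.
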